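# A Proximal Newton Augmented Lagrangian Method for Convex Symmetric Cone Programming with Prescribed Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton augmented Lagrangian (NAL) method for symmetric cone programming has a better condition number bound than interior-point methods, but its known complexity bound is $\mathcal O(1/\epsilon)$ rather than logarithmic. We quantify the cost of good conditioning. For any $\kappa\ge4$, we construct a proximal NAL method whose Schur complement matrices (scaled normal matrices, for nonlinear problems) have condition numbers at most $\kappa$. It applies to monotone complementarity problems over a symmetric cone of rank $\nu$, including the KKT systems of linear and convex nonlinear cone programs. Suppose that a solution lies within distance $R$ of the starting point, and that bounds $L$ and $M$ on the norm and Lipschitz constant of the Jacobian are known on a ball of radius $\mathcal O(R)$. In exact arithmetic, the method reaches KKT residual $\epsilon$ with
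$$\mathcal O\Big(\sqrt\nu\,\ln\big(2+\tfrac{LR}{\epsilon}\big)+\big(\tfrac{MR^2}{\epsilon}\big)^{2/5}+\tfrac{LR}{\epsilon\sqrt\kappa}\Big)$$
linear systems. Neither of the last two terms can be improved by deterministic black-box methods in high dimension. In particular, such methods need $\Omega(1/(\epsilon\sqrt\kappa))$ Schur complement systems of condition number at most $\kappa$, even with exact solves and arbitrary positive semidefinite weights, on a family of linear problems of rank four. On this family, condition numbers of order $1/\epsilon$ cost $\Theta(\epsilon^{-1/2})$ linear systems.

## 1. Introduction

Let $\mathbb K$ be a symmetric cone of rank $\nu$ in a Euclidean Jordan algebra $\mathbb J$, and let $\mathcal A:\mathbb J\to\mathbb R^m$ be linear. Symmetric cone programming (SCP) concerns the pair
$$(\mathrm P)\ \min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathbb K\},\qquad(\mathrm D)\ \min\{-\langle b,\lambda\rangle:\mathcal A^*\lambda+s=c,\ s\in\mathbb K\}.\tag{1.1}$$
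Linear, second-order cone and semidefinite programming are special cases. We also consider the nonlinear version of (D),
$$\min\{f(\lambda):g(\lambda)\in\mathbb K\},\tag{1.2}$$
where $f$ is convex and $\langle x,g(\cdot)\rangle$ is concave for every $x\in\mathbb K$. With $w=(x,\lambda)$, the KKT conditions of both problems read
$$\Phi(w)=(s,0),\qquad x,s\in\mathbb K,\qquad\langle x,s\rangle=0.\tag{1.3}$$
Here $\Phi(w)=(c-\mathcal A^*\lambda,\ \mathcal Ax-b)$ for (1.1), and $\Phi(w)=(g(\lambda),\ \nabla f(\lambda)-Dg(\lambda)^*x)$ for (1.2). Both maps are monotone on $C:=\mathbb K\times\mathbb R^m$. We study (1.3) for any sufficiently smooth monotone $\Phi$.

Newton-type methods for (1.1) solve systems with a Schur complement matrix (SCM) $\mathcal AD\mathcal A^*$, and differ in their choice of the weight $D$. Interior-point methods (IPMs) need $\mathcal O(\sqrt\nu\ln(1/\epsilon))$ such systems [18]. Their condition numbers can grow like $1/\mu^2$ as the barrier parameter $\mu$ decreases. First-order methods use only products with $\mathcal A$ and $\mathcal A^*$, but in high dimension they need $\Omega(1/\epsilon)$ of them [16, 19]; see also [8].

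Zhang, Diao, Liu and Dai [27] introduced the NAL method, which smooths the augmented Lagrangian with a barrier. They showed that its SCMs have condition numbers $\mathcal O(1/\mu)$, and that $\mathcal O(1/\epsilon)$ Newton steps bring $\mu$ below $\epsilon$. The same authors later proved an $\mathcal O(\sqrt\nu\ln(1/\epsilon))$ bound for a smoothing Newton method [6]. Block elimination in that method, however, gives back the interior-point weight. This leaves a basic question: *how many Newton steps are needed if no condition number may exceed a given $\kappa$?*

Barriers and proximal terms have been combined in several other ways. Regularization is a standard means of controlling condition numbers in IPMs [5, 10], and the interior point-proximal method of multipliers has an $\mathcal O(n^4\ln(1/\epsilon))$ bound for quadratic programs in $n$ variables [21]. The ADMM-based IPM keeps its matrix fixed and takes $\mathcal O(\epsilon^{-1}\ln(1/\epsilon))$ iterations [7]. Related proximal schemes appear in [4, 12].

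For nonlinear $\Phi$, the closest predecessor is the barrier method of Monteiro, Sicre and Svaiter [14]. It solves one linear system per step and builds on the $\mathcal O(\epsilon^{-2/3})$ ergodic bound of [15]. An $\mathcal O(\epsilon^{-2/3})$ bound for smooth convex programs, under different hypotheses, is given in [11]. The second-order oracle complexity of monotone problems is known to be $\epsilon^{-2/5}$ up to logarithmic factors [26], but that count does not charge for solving constrained subproblems.

Our contributions are as follows.

- **Method.** We construct a proximal NAL method that takes the cap $\kappa$ as an input. It starts from any point of $C$ and requires a solution to exist, but needs neither the Slater condition nor surjectivity of $\mathcal A$.
- **Upper bound.** Under Assumption 2.2, the costs of the cone, the nonlinearity and the cap *add* (Theorem 5.4). The nonlinear term $(MR^2/\epsilon)^{2/5}$ counts linear systems, and has no logarithmic factor and no dependence on $\nu$.
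- **Lower bound.** The dependence on $\kappa$ is optimal in high dimension among deterministic methods that access $\mathcal A$ only through products and SCM systems, even when those systems are solved exactly (Theorem 6.1). We prove no lower bound for the term $\sqrt\nu\ln(1/\epsilon)$, which is the usual interior-point bound.

For (1.1) with $\|\mathcal A\|R=\mathcal O(1)$, the upper bound gives the following.

| Largest condition number | Number of SCM systems |
|---|---|
| $4$ | $\mathcal O(\sqrt\nu\ln(1/\epsilon)+1/\epsilon)$ |
| $1/\epsilon$ | $\mathcal O(\sqrt\nu\ln(1/\epsilon)+1/\sqrt\epsilon)$ |
| $\mathcal O(1+1/(\nu\epsilon^2))$ | $\mathcal O(\sqrt\nu\ln(1/\epsilon))$ |

In every row, a matrix-free implementation uses $\mathcal O(\sqrt\nu\ln(1/\epsilon)+1/\epsilon)$ products with $\mathcal A$ and $\mathcal A^*$ in total.

We borrow the proximal method of multipliers [23], relative error criteria and extragradient updates [24], and recursive regularization [1]. It is also classical that proximal point residuals do not increase [3]. The observation behind our analysis is that the *amount* by which the residual decreases pays for linearizing both the barrier and $\Phi$.

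Section 2 collects preliminaries. Section 3 studies one Newton step, Section 4 states the method, and Section 5 proves the upper bound. Section 6 contains the lower bounds, and Section 7 concludes.

**Notation.** We identify $s\in\mathbb J$ with $(s,0)\in\mathbb J\times\mathbb R^m$ and write $\Phi_1$ for the $\mathbb J$-component of $\Phi$. The Euclidean projections onto $\mathbb K$ and $C$ are $\Pi$ and $\Pi_C$. Arithmetic is exact, and constants in our $\mathcal O(\cdot)$ bounds are absolute unless stated otherwise. Throughout,
$$\beta:=10^{-3},\qquad\tau:=3\beta^2 .$$

## 2. Preliminaries

### 2.1. Euclidean Jordan algebra

We equip $\mathbb J$ with the trace inner product and denote its identity by $e$; see [9]. Every $y\in\mathbb J$ is uniquely a difference of two orthogonal elements of $\mathbb K$, namely $y=\Pi(y)-\Pi(-y)$. For $t>0$, the smoothed projection used in [27] is
$$\Pi_t(y):=\tfrac12\big((y^2+4te)^{1/2}+y\big)\in\operatorname{int}\mathbb K.$$
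The spectral decomposition of $y$ gives
$$\Pi_t(-y)=t\,\Pi_t(y)^{-1},\qquad\|\Pi_t(y)-\Pi(y)\|\le\sqrt{\nu t}.\tag{2.1}$$

### 2.2. Self-concordance

Let $\phi(x)=-\ln\det x$, so that $\nabla\phi(x)=-x^{-1}$. Write $\|h\|_x=\langle h,\nabla^2\phi(x)h\rangle^{1/2}$. The dual norm is $\|\cdot\|_x^*=\|\cdot\|_{x^{-1}}$, and $\|x\|_x=\|x^{-1}\|_x^*=\sqrt\nu$.

We use the standard estimates [17, Section 5.1]. If $t=\|h\|_x<1$, then $x+h\in\operatorname{int}\mathbb K$, and the local norms at $x$ and $x+h$ differ by a factor of at most $1/(1-t)$. The same holds for their duals. Moreover,
$$\|(x+h)^{-1}-x^{-1}+\nabla^2\phi(x)h\|_x^*\le\frac{t^2}{1-t}.\tag{2.2}$$

**Definition 2.1.** A pair $(w,s)$ is *$\mu$-centered* if $x\in\operatorname{int}\mathbb K$ and $\|s-\mu x^{-1}\|_x^*\le\tau\mu$.

Such a pair has $s\in\operatorname{int}\mathbb K$ and $\langle x,s\rangle\le\mu(\nu+\tau\sqrt\nu)\le2\nu\mu$.

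### 2.3. Monotone operators

Put $F(w,s):=\Phi(w)-s$. A pair $(w,s)\in C\times\mathbb K$ is *complementary* if $\langle x,s\rangle=0$. It is an *$\epsilon$-KKT pair* if, in addition, $\|F(w,s)\|\le\epsilon$. For (1.1), this is an exact primal-dual solution after $(b,c)$ is perturbed by at most $\epsilon$. Let $Z$ be the set of $w$ that solve (1.3).

**Assumption 2.2.** The map $\Phi$ is continuously differentiable near $C$ and monotone on $C$. The starting point $w^{(0)}\in C$ satisfies $\|w^{(0)}-w^*\|\le R$ for some $w^*\in Z$. On
$$\Omega:=\{w\in C:\|w-w^*\|\le200R\},$$
the Jacobian $D\Phi$ has norm at most $L$, where $L>0$, and is $M$-Lipschitz.

For (1.1) we can take $L=\|\mathcal A\|$ and $M=0$. We use the bounds $L$ and $M$ freely, and verify in the proof of Theorem 5.4 that they are needed only on $\Omega$.

Monotonicity gives
$$\langle w'-w,\ F(w',s')-F(w,s)\rangle\ge-\langle x'-x,\ s'-s\rangle.\tag{2.3}$$
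For an *anchor* $a\in\mathbb J\times\mathbb R^m$ and a weight $\alpha>0$, the *residual* of a pair is
$$v:=F(w,s)+\alpha(w-a).$$
The sum of $\Phi$ and the normal cone map of $C$ is maximal monotone [22, Theorem 3]. Hence exactly one complementary pair $(p,s_p)$ has zero residual. The proximal point $p=p(a,\alpha)$ satisfies the usual inequalities
$$\|p-w^*\|\le\|a-w^*\|,\qquad\|p-a\|\le\operatorname{dist}(a,Z).\tag{2.4}$$

**Lemma 2.3.** *Every $(w,s)\in C\times\mathbb K$ satisfies $\alpha\|w-p\|\le\|v\|+\sqrt{\alpha\langle x,s\rangle}$.*

*Proof.* Let $x_p$ be the $\mathbb J$-component of $p$. Since $\langle x-x_p,s-s_p\rangle\le\langle x,s\rangle$, inequality (2.3) gives $\|w-p\|\,\|v\|\ge\alpha\|w-p\|^2-\langle x,s\rangle$. Solving this quadratic inequality proves the claim. ∎

## 3. A proximal Newton step

Fix $a$ and positive numbers $\alpha,\mu,\rho$ with
$$\alpha\le\rho/8,\qquad M\sqrt\mu\le3\rho^{3/2},\tag{3.1}$$
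and put $\sigma=\alpha+\rho$. Let $(w,s)$ be $\mu$-centered with residual $v$. We approximate the solution $w'$ of
$$\Phi(w')-\mu(x')^{-1}+\alpha(w'-a)+\rho(w'-w)=0.\tag{3.2}$$
The barrier is linearized at $x$, whereas $\Phi$ is linearized at the predicted point $\hat w:=\Pi_C(w-v/\rho)$. Set
$$\mathcal B=D\Phi(\hat w),\qquad\hat\Phi(w')=\Phi(\hat w)+\mathcal B(w'-\hat w),\qquad\mathcal W=\operatorname{Diag}(\mu\nabla^2\phi(x),0).$$
Monotonicity implies $\langle h,\mathcal Bh\rangle\ge0$ for all $h$. If $w+h\in C$, then $\|w+h-\hat w\|\le\|v+\rho h\|/\rho$. For such $h$, Taylor's theorem and (3.1) show that
$$\|v+\rho h\|\le\theta\sqrt{\rho\mu}\quad\Longrightarrow\quad\|\Phi(w+h)-\hat\Phi(w+h)\|\le\tfrac32\theta^2\sqrt{\rho\mu}.\tag{3.3}$$

The *Newton system* is $G(\Delta w)=0$, where
$$G(h):=\hat\Phi(w+h)-\mu x^{-1}+\mathcal Wh+\alpha(w+h-a)+\rho h.$$
Its matrix is $\mathcal J=\mathcal B+\mathcal W+\sigma I$. A *trial step* is any $\Delta w=(\Delta x,\Delta\lambda)$ with
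$$\|G(\Delta w)\|\le\beta\|u\|,\qquad u:=v+\rho\Delta w.\tag{3.4}$$
The exact solution is one such step. A trial step is *accepted* if its size
$$\delta:=\Big(\|\Delta x\|_x^2+\frac{\|u\|^2}{\rho\mu}\Big)^{1/2}$$
is at most $\beta$, and *rejected* otherwise. An accepted step produces
$$w^+=w+\Delta w,\qquad s^+=\mu x^{-1}-\mu\nabla^2\phi(x)\Delta x.\tag{3.5}$$

**Proposition 3.1.** *Let $\mathcal D=\sigma(\mathcal W+\sigma I)^{-1}$ and $\mathcal N=\mathcal D^{1/2}\mathcal J\mathcal D^{1/2}$. The scaled normal matrix $\mathcal N^*\mathcal N$ has condition number at most $(1+L/\sigma)^2$. For (1.1), eliminating $\Delta x$ leaves the SCM*
$$\mathcal AD\mathcal A^*+\sigma^2I,\qquad D=\sigma(\mu\nabla^2\phi(x)+\sigma I)^{-1},$$
*whose condition number obeys the same bound.*

*Proof.* We have $0\prec\mathcal D\preceq I$ and $\mathcal N=\sigma I+\mathcal D^{1/2}\mathcal B\mathcal D^{1/2}$. Thus $\langle h,\mathcal Nh\rangle\ge\sigma\|h\|^2$ and $\|\mathcal N\|\le\sigma+L$.

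For (1.1), the first block row expresses $\Delta x$ as $\sigma^{-1}D\mathcal A^*\Delta\lambda$ plus a known vector. Substitute this into the second row and multiply by $\sigma$. The resulting matrix is the stated one, and its eigenvalues lie in $[\sigma^2,\sigma^2+L^2]$. ∎

**Remark 3.2.** For (1.1), let $(\tilde x,\tilde\lambda)=(\alpha a+\rho w)/\sigma$. The first block of (3.2) gives $\sigma x'=\Pi_{\sigma\mu}(\sigma\tilde x-c+\mathcal A^*\lambda')$. The second then says that $\lambda'$ minimizes
$$\eta(\tilde x,\lambda;\mu,\sigma)+\tfrac{\sigma^2}{2}\|\lambda-\tilde\lambda\|^2,$$
where $\eta$ is the augmented Lagrangian function of [27]. So (3.2) is the NAL subproblem with a proximal term, and $D$ is the NAL weight.

**Lemma 3.3.** *A trial step can be computed with $\mathcal O(1+L/\rho)$ products with $\mathcal B$, $\mathcal B^*$ and the inverse of $\mathcal P:=\mathcal W+(\sigma+L)I$. This inverse is explicit from the spectral decomposition of $x$.*

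*Proof.* Write the Newton system as $\mathcal Jh=d$, with solution $h^*$, and let $h^0=-v/\rho$. The system $\mathcal J\mathcal P^{-1}y=d$ has a matrix of norm at most $2$, and its solution is $y^*=d+(LI-\mathcal B)h^*$. Start LSQR [20] from $y^0=d+(LI-\mathcal B)h^0$, so that $\|y^0-y^*\|\le2L\|h^0-h^*\|$.

LSQR minimizes the residual over the Krylov space of the normal equations. The Chebyshev polynomial of degree $2j+1$ provides a polynomial $\pi$ of degree $j$ with $\pi(0)=1$ and $|t\,\pi(t^2)|\le2/(2j+1)$ on $[0,2]$. Hence $\Delta w=\mathcal P^{-1}y^j$ satisfies
$$\|G(\Delta w)\|\le\frac{4L}{2j+1}\|h^0-h^*\|\le\frac{4L}{(2j+1)\rho}\big(\|u\|+\|G(\Delta w)\|\big).$$
The last inequality uses $\Delta w-h^0=u/\rho$ and $\|\mathcal J^{-1}\|\le1/\rho$. For $j\ge4L/(\beta\rho)$, this implies (3.4). ∎

The next lemma is the main estimate. A large step decreases $\|v\|^2$, while all errors enter only through their squares.

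**Lemma 3.4.** *After an accepted step, $x^+\in\operatorname{int}\mathbb K$ and $\|s^+-\mu(x^+)^{-1}\|_{x^+}^*\le1.01\beta^2\mu$. The new residual satisfies*
$$\|v^+\|^2\le\exp(-\alpha/\rho)\|v\|^2+2\tau^2\rho\mu-\tfrac12\rho\mu\delta^2.\tag{3.6}$$

*Proof.* The first claim follows from (2.2) and a change of local norm, since $\beta^2/(1-\beta)^2\le1.01\beta^2$.

We have $v^+=-\rho\Delta w+q$, where $q=G(\Delta w)+\Phi(w^+)-\hat\Phi(w^+)$. By (3.3) and (3.4), $\|q\|\le\frac52\beta^2\sqrt{\rho\mu}\le\tau\sqrt{\rho\mu}$. With $d=v^+-v=q-u$,
$$\|v^+\|^2-\|v\|^2=2\langle v^+,d\rangle-\|d\|^2=-2\rho\langle\Delta w,d\rangle+\|q\|^2-\|u\|^2.$$
Let $t=\|\Delta x\|_x$. By (2.3) and (3.5),
$$\langle\Delta w,d\rangle\ge\alpha\|\Delta w\|^2+\mu t^2+\langle\Delta x,s-\mu x^{-1}\rangle\ge\alpha\|\Delta w\|^2+\tfrac\mu2(t^2-\tau^2).$$
Therefore
$$\|v^+\|^2\le\|v\|^2-2\rho\alpha\|\Delta w\|^2-\rho\mu t^2-\|u\|^2+2\tau^2\rho\mu.$$
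Finally, $v=u-\rho\Delta w$ and $\alpha\le\rho/8$ give $\frac\alpha\rho\|v\|^2\le2\rho\alpha\|\Delta w\|^2+\frac14\|u\|^2$. Combining the last two inequalities proves (3.6). ∎

Conversely, a step cannot be rejected when there is a good point near the prediction.

**Lemma 3.5.** *Let $\theta=\beta/4$. Suppose that a $\mu$-centered pair $(w',s')$ with residual $v'$ satisfies*
$$\|x'-x\|_x\le\theta,\qquad\|v+\rho(w'-w)\|\le\theta\sqrt{\rho\mu},\qquad\|v'-v\|\le\theta\sqrt{\rho\mu}.$$
*Then every trial step from $(w,s)$ with parameter $\rho$ is accepted.*

*Proof.* Let $h=w'-w$. Then $G(h)=\zeta_1+\zeta_2$, where
$$\zeta_1=(v'-v)+(v+\rho h)+\hat\Phi(w')-\Phi(w'),\qquad\zeta_2=s'-\mu x^{-1}+\mu\nabla^2\phi(x)(x'-x).$$
By (3.3), $\|\zeta_1\|\le(2\theta+\frac32\theta^2)\sqrt{\rho\mu}$. By centrality and (2.2), $\|\zeta_2\|_x^*\le\mu(\tau+\theta^2)/(1-\theta)$.

Let $y=\Delta w-h$, with $\mathbb J$-component $y_x$, and put $|y|^2=\|y_x\|_x^2+\rho\|y\|^2/\mu$. Then
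$$\mu|y|^2\le\langle y,\mathcal Jy\rangle=\langle y,\ G(\Delta w)-\zeta_1-\zeta_2\rangle.$$
Since $\|G(\Delta w)\|\le\beta\delta\sqrt{\rho\mu}$, it follows that
$$|y|\le\beta\delta+2\theta+\tfrac32\theta^2+\frac{\tau+\theta^2}{1-\theta}.$$
The triangle inequality gives $\delta\le|y|+\sqrt2\,\theta$. Thus $(1-\beta)\delta\le0.86\beta$, and so $\delta\le\beta$. ∎

## 4. A proximal Newton augmented Lagrangian method

The method keeps an anchor $a$, a weight $\alpha$ and a target residual level $r$. Given $\kappa\in[4,\infty]$, define
$$T(\alpha,r):=\max\Big\{8\sqrt\nu,\ \Big(\frac{Mr}{\alpha^2}\Big)^{2/5},\ \frac{2L}{\alpha\sqrt\kappa}\Big\},\qquad\hat\mu(\alpha,r):=\frac{r^2}{\alpha\,T(\alpha,r)^2}.\tag{4.1}$$
The three entries of $T$ produce the three terms of the complexity bound. In both algorithms, $v$ is the residual of the current pair for the current $a$ and $\alpha$.

**Algorithm 1. Framework of the proximal NAL method.** *Input:* $w^{(0)}\in C$, $L$, $M$, $\kappa$, $\epsilon$.

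- **Step 1.** Let $y=Lx^{(0)}-\Phi_1(w^{(0)})$, $\bar w=(\Pi(y)/L,\lambda^{(0)})$, $\bar s=\Pi(-y)$ and $r=\|F(\bar w,\bar s)\|$. If $r\le\epsilon$, return $(\bar w,\bar s)$. Otherwise set $a=\bar w$, $\alpha=L$, $\mu=\hat\mu(\alpha,r)$, $w=(\Pi_{L\mu}(y)/L,\lambda^{(0)})$ and $s=\Pi_{L\mu}(-y)$.
- **Step 2.** Update $(w,s,\mu)$ by Algorithm 2.
- **Step 3.** If $\alpha\|w-a\|>12r$, halve $\alpha$ and go to Step 2.
- **Step 4.** If $r\le\epsilon/18$, go to Step 5. Otherwise, replace $a$ by $w-v/\alpha$ if $\alpha\|w-a\|>2r$, and keep $a$ if not. Then halve $r$ and go to Step 2.
- **Step 5.** While $\alpha<L$, replace $(a,\alpha,r)$ by $((a+w)/2,\ 2\alpha,\ r/2)$ and run Algorithm 2.
- **Step 6.** With $y=Lx-s$, return $\big((\Pi(y)/L,\lambda),\ \Pi(-y)\big)$.

The inner algorithm uses the following recursive procedure.

**Advance$(\rho)$.** Compute a trial step with parameter $\rho$. If it is accepted, update $(w,s)$ by (3.5). If it is rejected, discard it and call Advance$(2\rho)$ twice in succession.

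**Algorithm 2. Newton method for fixed $(a,\alpha,r)$.**

- **Step 1.** Compute $T$ and $\hat\mu$ from (4.1).
- **Step 2.** Call Advance$(T\alpha)$.
- **Step 3.** Replace $\mu$ by the point nearest to $\hat\mu$ in $[\mu\exp(-\beta^2/\sqrt\nu),\ \mu\exp(\beta^2/\sqrt\nu)]$.
- **Step 4.** If $\mu=\hat\mu$ and $\|v\|\le r$, stop. Otherwise go to Step 2.

Each trial step needs one linear system, one Jacobian, and $\mathcal O(1)$ evaluations of $\Phi$ and spectral decompositions.

## 5. Complexity analysis

We first show that rejections are paid for by a decrease in the residual. Define $\chi(0)=1$ and $\chi(k)=-3(k+1)$ for $k\ge1$.

**Lemma 5.1.** *Assume (3.1). A call of Advance$(\rho)$ on a $\mu$-centered pair with residual $v_{\rm in}$ terminates. If it makes $k$ rejections, then it computes $2k+1$ trial steps, and*
$$\|v_{\rm out}\|^2\le\exp(-\alpha/\rho)\|v_{\rm in}\|^2+2\tau^2\rho\mu\,\chi(k).\tag{5.1}$$
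*Each of these trial steps starts from a residual of norm at most $1.01\|v_{\rm in}\|$.*

*Proof.* Condition (3.1) persists when $\rho$ is doubled, and accepted steps preserve centrality. We prove (5.1) for terminating calls by induction on $k$. The case $k=0$ is (3.6). In the other cases we use $\frac{15}{16}\le\exp(-\alpha/(2\rho))\le1$.

*Case $k=1$.* The rejection is followed by two accepted steps with parameter $2\rho$. Denote their quantities by $\delta_i,u_i,q_i$, as in Lemma 3.4. Let $(w,s)$ and $(w',s')$ be the initial and final pairs. Then
$$v'-v=q_1-u_1+q_2-u_2,\qquad v+\rho(w'-w)=u_1+\tfrac12u_2-\tfrac12q_1.$$
Put $\theta'=\sqrt2(\delta_1+\delta_2+2\tau)$. Both vectors have norm at most $\theta'\sqrt{\rho\mu}$, and $\|x'-x\|_x\le\delta_1+\delta_2/(1-\beta)\le\theta'$.

The first trial was rejected, so Lemma 3.5 forces $\theta'>\beta/4$. Hence $\delta_1+\delta_2>\beta/6$ and $\delta_1^2+\delta_2^2\ge\beta^2/72$. Two applications of (3.6) give an additive term of at most
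$$\big(8\tau^2-\tfrac{15}{16}\cdot\tfrac{\beta^2}{72}\big)\rho\mu\le-12\tau^2\rho\mu,$$
which proves (5.1).

*Case $k\ge2$.* The two subcalls make $k_1$ and $k_2$ rejections, where $k_1+k_2=k-1$. At most one $k_i$ is zero, and the sum of $k_i+1$ over the nonzero $k_i$ is at least $k$. By induction, the additive term is at most $2\tau^2\rho\mu\,(2-\frac{45}{8}k)$. This is at most $2\tau^2\rho\mu\chi(k)$ for $k\ge2$.

*Termination.* Consider a trial with parameter $\rho'$ anywhere in the recursion. Its starting pair was produced by completed calls with distinct parameters among $2\rho,4\rho,\dots,\rho'$. By (5.1), its residual satisfies
$$\|v\|^2\le\|v_{\rm in}\|^2+4\tau^2\rho'\mu.\tag{5.2}$$
If this trial is rejected, Lemma 3.5 with $(w',s')=(w,s)$ gives $\|v\|^2>\beta^2\rho'\mu/16$. Together with (5.2), this yields $\rho'\mu\le17\|v_{\rm in}\|^2/\beta^2$. The recursion therefore has finite depth, and its binary tree has $2k+1$ nodes.

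Every trial except the first has a rejected parent, so it has $\rho'\mu\le34\|v_{\rm in}\|^2/\beta^2$. Inserting this into (5.2) proves the last claim. ∎

**Proposition 5.2.** *Suppose that Algorithm 2 starts from a $\mu$-centered pair with $\hat\mu/2\le\mu\le8\hat\mu$ and $\|v\|\le30r$. Then it stops after $\mathcal O(T)$ trial steps. Its output is $\hat\mu$-centered and satisfies*
$$\|v\|\le r,\qquad\alpha\langle x,s\rangle\le r^2/32,\qquad\alpha\|w-p(a,\alpha)\|\le1.2r.\tag{5.3}$$
*All its iterates and linearization points lie within $36r/\alpha$ of $p(a,\alpha)$.*

*Proof.* Throughout, $\mu\in[\hat\mu/2,8\hat\mu]$ and $\rho\ge T\alpha$. Condition (3.1) holds because $T\ge8$ and
$$\frac{M\sqrt\mu}{\rho^{3/2}}\le\frac{\sqrt8\,Mr}{\alpha^2T^{5/2}}\le3.$$
When Step 3 changes $\mu$ to $\mu'$, Lemma 3.4 gives
$$\|s/\mu'-x^{-1}\|_x^*\le1.01\beta^2\,\mu/\mu'+|\mu/\mu'-1|\sqrt\nu\le\tau.$$
So the pair remains centered.

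Let pass $i$ through Steps 2–4 make $k_i$ rejections and end with residual $v_i$. Since $T\alpha\hat\mu=r^2/T$, inequality (5.1) implies
$$\|v_i\|^2\le\exp(-1/T)\|v_{i-1}\|^2+(16-3k_i)\,\tau^2r^2/T.\tag{5.4}$$
Hence $\|v_i\|^2\le(900\exp(-i/T)+32\tau^2)r^2$. Also, $\mu$ reaches $\hat\mu$ in $\mathcal O(\sqrt\nu)$ passes. The algorithm therefore stops after $n=\mathcal O(T)$ passes. Summing (5.4) gives
$$3\sum_ik_i\le900\,T/\tau^2+16n=\mathcal O(T),$$
which bounds the number $\sum_i(2k_i+1)$ of trial steps.

At termination, $\alpha\langle x,s\rangle\le2\nu r^2/T^2\le r^2/32$, and Lemma 2.3 completes (5.3).

Every trial starts with $\|v\|\le31r$ and $\alpha\langle x,s\rangle\le r^2/4$, hence within $32r/\alpha$ of $p$. The point $\hat w$, and $w^+$ if the step is accepted, lie within $\|v\|/\rho+\beta\sqrt{\mu/\rho}\le4r/\alpha$ of $w$. ∎

We turn to the outer loop. A *stage* is a maximal period of Steps 2–4 of Algorithm 1 during which $r$ is constant.

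**Lemma 5.3.** *Every call of Algorithm 2 satisfies the hypotheses of Proposition 5.2. In every stage,*
$$\|a-w^*\|\le3R,\qquad r/\alpha\le5R,\qquad r>\epsilon/36.$$

*Proof.* We argue by induction over the calls.

*The barrier parameter.* Up to constant factors, the three candidates for $\hat\mu$ in (4.1) are $r^2\alpha^{-1}$, $r^{6/5}\alpha^{3/5}$ and $r^2\alpha$, and $\hat\mu$ is the smallest candidate. Each update of $(\alpha,r)$ multiplies each candidate by a number in $[1/8,2]$. So the previous $\mu$ lies in $[\hat\mu/2,8\hat\mu]$.

*Initialization.* Let $s^*=\Phi_1(w^*)$ and $y^*=Lx^*-s^*$. Then $\|y-y^*\|\le2LR$, $\Pi(y^*)=Lx^*$ and $\Pi(-y^*)=s^*$. Consequently $\|\bar w-w^*\|\le3R$ and $\|\bar s-s^*\|\le2LR$, so $r\le5LR$. By (2.1), the smoothed pair has $s=\mu x^{-1}$, and both $L\|w-\bar w\|$ and $\|s-\bar s\|$ are at most $r/8$.

*Input residuals.* The pair $(w^\circ,s^\circ)$ at the start of any stage satisfies
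$$\|F(w^\circ,s^\circ)\|\le26r,\qquad\alpha\|w^\circ-a\|\le4r,\qquad\alpha\langle x^\circ,s^\circ\rangle\le r^2.\tag{5.5}$$
For the first stage this follows from the initialization. For later stages it follows from (5.3) and Steps 3–4, because the previous level was $2r$. Thus the first call of a stage has $\|v\|\le30r$.

Inequalities (5.5) persist as $\alpha$ decreases. Applying Lemma 2.3 to $(w^\circ,s^\circ)$ gives $\alpha\|p(a,\alpha)-a\|\le35r$ throughout the stage. Every output therefore has $\alpha\|w-a\|\le37r$. After $\alpha$ is halved, the residual has norm at most $r+37r/2\le30r$.

In Step 5 the vector $\alpha(w-a)$ is unchanged by the update, so the input residual is at most $2r$.

*The anchor.* Suppose that Step 4 replaces $a$ by $a^+=w-v/\alpha=a-F(w,s)/\alpha$. By (2.3), $\langle F(w,s),w-w^*\rangle\ge-\langle x,s\rangle$. Expanding the square gives
$$\alpha^2\big(\|a^+-w^*\|^2-\|a-w^*\|^2\big)\le\|v\|^2+2\alpha\langle x,s\rangle-\alpha^2\|w-a\|^2<0.$$
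Hence $\|a-w^*\|\le3R$ in all stages.

*The weight.* If Step 3 halves $\alpha$, then (5.3) and (2.4) show that, before the halving,
$$10r<\alpha\operatorname{dist}(a,Z)\le3\alpha R.\tag{5.6}$$
So $r/\alpha\le5R$ still holds afterwards. Finally, Step 4 halves $r$ only when $r>\epsilon/18$. ∎

We can now prove the main result.

**Theorem 5.4.** *Let Assumption 2.2 hold, and let $\epsilon>0$ and $\kappa\in[4,\infty]$. Algorithm 1 returns an $\epsilon$-KKT pair with $\|w-w^*\|\le21R$, and has the following properties.*

*(i) The number of Newton systems, including those of rejected steps, is*
$$N=\mathcal O\Big(\sqrt\nu\,\ln\Big(2+\frac{LR}{\epsilon}\Big)+\Big(\frac{MR^2}{\epsilon}\Big)^{2/5}+\frac{LR}{\epsilon\sqrt\kappa}\Big).$$

*(ii) Every scaled normal matrix, and for (1.1) every SCM, has condition number at most*
$$\min\Big\{\kappa,\ \Big(1+\frac{23LR}{\epsilon\sqrt\nu}\Big)^2\Big\}.$$

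*(iii) If trial steps are computed by Lemma 3.3, the total number of products with Jacobians and their adjoints is $\mathcal O(N+LR/\epsilon)$.*

*Proof.* We may assume that the algorithm does not return in Step 1.

*Accuracy.* Let $r_e\le\epsilon/18$ be the level of the last stage. At its end, $\alpha\|w-a\|\le12r_e$ and $\|w-w^*\|\le3R+1.2r_e/\alpha\le9R$.

Consider a call in Step 5, with its updated $\alpha$ and $r$. Its input has $\|v\|\le2r$ and $\alpha\langle x,s\rangle\le r^2/4$. By Lemma 2.3 and (5.3), the call moves $w$ by at most $4r/\alpha$. Since $r$ is halved each time, $\alpha\|w-a\|\le16r_e$ at the end of Step 5, and hence $\|F(w,s)\|\le17r_e$. Since $r/\alpha$ is divided by four each time, $w$ moves by at most $20R/3$ in total.

Now $\alpha=L$. Let $(w',s')$ be the complementary pair returned in Step 6, and put $d=L(x-x')=s-s'$. Then
$$\|d\|^2=L\langle x-x',s-s'\rangle\le L\langle x,s\rangle\le r^2/32.$$
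Therefore $\|F(w',s')\|\le17r_e+2\|d\|\le\epsilon$. Also $\|w'-w\|\le R$, so $\|w'-w^*\|\le21R$.

*Counting.* By Lemma 5.3, $\alpha\ge\epsilon/(180R)$ always, and the initial level is at most $5LR$. The numbers of stages, halvings of $\alpha$, and calls in Step 5 are thus each $\mathcal O(\ln(2+LR/\epsilon))$.

Within a stage of level $r$, the weights decrease geometrically to a value of at least $r/(5R)$. Summing over its calls gives
$$\sum\frac1\alpha\le\frac{10R}{r},\qquad\sum\Big(\frac{Mr}{\alpha^2}\Big)^{2/5}\le3\Big(\frac{25MR^2}{r}\Big)^{2/5}.$$
These bounds grow geometrically over the stages, and $r>\epsilon/36$. In Step 5 both summands decrease geometrically. The sums over all calls are therefore $\mathcal O(R/\epsilon)$ and $\mathcal O((MR^2/\epsilon)^{2/5})$. Proposition 5.2 and (4.1) now give (i).

By Lemma 3.3, a call uses $\mathcal O(T(1+L/(T\alpha)))=\mathcal O(T+L/\alpha)$ products, which gives (iii).

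*Conditioning.* Every trial has $\sigma\ge T\alpha\ge\max\{2L/\sqrt\kappa,\ 8\sqrt\nu\,\epsilon/(180R)\}$. Since $1+\sqrt\kappa/2\le\sqrt\kappa$, Proposition 3.1 gives (ii).

*Localization.* The bounds $L$ and $M$ were used only on segments between $w^*$, iterates, linearization points and the points of Steps 1 and 6. By Proposition 5.2, all such points in the stages lie within $3R+36\cdot5R=183R$ of $w^*$. In Step 5, $r/\alpha\le5R/4$ and the proximal points lie within $24R$ of $w^*$, which gives the bound $69R$. Each point is located using only estimates for earlier steps and the acceptance test. By induction over the steps, all these segments lie in $\Omega$. ∎

For a fixed regular problem, the method obtains better conditioning without being given a cap.

**Corollary 5.5.** *Suppose that (1.1) has a KKT point with $x+s\in\operatorname{int}\mathbb K$, and run Algorithm 1 with $M=0$ and $\kappa=\infty$. It solves $\mathcal O(\sqrt\nu\ln(2+LR/\epsilon))$ SCM systems. As $\epsilon\to0$, their condition numbers are $\mathcal O(1/\epsilon)$, and they are bounded if the KKT point is unique. The constants in these two conditioning bounds depend on the problem and the starting point.*

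The proof is given in Appendix A.

## 6. Lower bounds

### 6.1. The cost of conditioning

Fix $0<\epsilon\le1/10$ and $n\ge1$. Put $\gamma=5\epsilon$, $\bar u=\gamma(e_1,e_1)\in\mathbb R^{2n}$ and $b=\sqrt2\gamma e_1\in\mathbb R^n$, where $e_1$ is the first unit vector. Let $\mathscr P(\epsilon,n)$ be the family
$$\min\{\epsilon t_1+t_2:\ Bu=b,\ \ u=(u_1,u_2),\ \ \|u_1\|\le t_1,\ \ \|u_2\|\le t_2\},\tag{6.1}$$
where $B\in\mathbb R^{n\times2n}$ ranges over all matrices with $BB^\top=I$ and $B^\top b=\bar u$. We take these coordinates to be orthonormal for the trace inner product.

Each member is an instance of (1.1) with $\nu=4$ and $\mathcal A\mathcal A^*=I$. Both Slater conditions hold: take $t_1,t_2$ large in (P) and $\lambda=0$ in (D). Comparison with $\bar u$ shows that an optimal $u$ has norm at most $5(1+\epsilon)$. Dual feasibility gives $\|\lambda\|^2\le1+\epsilon^2$. So $R\le8$ for the starting point $0$.

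A method knows everything except $B$. A *query* consists of a positive semidefinite operator $D$ and vectors $g,h$. Its answer is
$$y=(\mathcal AD\mathcal A^*)^{-1}(g+\mathcal Ah)\quad\text{together with}\quad\mathcal A^*y.$$
Taking $D=I$ gives products with $\mathcal A$ and $\mathcal A^*$. Regularized SCMs are covered because $\mathcal AD\mathcal A^*+\sigma^2I=\mathcal A(D+\sigma^2I)\mathcal A^*$. Queries may be adaptive, and all other computation is free.

A method is *$\kappa$-conditioned* if, on every member of the family, each queried matrix $\mathcal AD\mathcal A^*$ is positive definite with condition number at most $\kappa$. A *primal $\epsilon$-solution* is a point $x\in\mathbb K$ with $\|\mathcal Ax-b\|\le\epsilon$ whose objective value exceeds the optimum by at most $\epsilon$.

**Theorem 6.1.** *Let $0<\epsilon\le1/10$, $1\le\kappa<\infty$ and $n\ge10+1/(\epsilon\sqrt\kappa)$. Any deterministic $\kappa$-conditioned method that finds a primal $\epsilon$-solution of every member of $\mathscr P(\epsilon,n)$ makes more than*
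$$\frac{1}{10\,\epsilon\sqrt\kappa}-1$$
*queries on some member.*

*Proof.* Suppose that it always makes at most $N$ queries, where $2\gamma\sqrt\kappa\,(N+1)\le1$. Then $n\ge3N+10$. We use a resisting oracle, in the spirit of [16], and construct $B$ while answering the queries.

Let $U_1=\mathbb R^n\times\{0\}$ and $U_2=\{0\}\times\mathbb R^n$. We maintain orthogonal subspaces $P,Q\subset\mathbb R^{2n}$, a linear isometry $B_0:P\to\mathbb R^n$, and vectors $\hat u\in U_1$, $\hat s\in U_2$ such that
$$\hat u-\bar u\perp P,\qquad\hat s\perp Q,\qquad\langle\hat s,\bar u\rangle=\gamma.\tag{6.2}$$
The vector $\hat u$ will be a good feasible point, while $\hat s$ will certify that the method has not found one.

Call $B$ *consistent* if $BB^\top=I$, $B|_P=B_0$ and $BQ=\{0\}$. Its row space then contains $P$. Conversely, every $n$-dimensional space between $P$ and $Q^\perp$ is the row space of a consistent $B$. All our answers will be correct for every consistent $B$.

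Initially let $P=\operatorname{span}\{\bar u\}$, $B_0\bar u=b$, $Q=\{0\}$, $\hat u=(2\gamma e_1,0)$ and $\hat s=(0,e_1)$. We process at most $N+1$ queries. Each adds at most two dimensions to $P$ and one to $Q$, so $n\ge3N+10$ leaves room for all choices below.

*Preparing a query $(D,g,h)$.* Only the $u$-coordinates of $D$ and $h$ matter, so we regard them as acting on and belonging to $\mathbb R^{2n}$. If $g\notin B_0P$, add to $P$ a vector orthogonal to $P$, $Q$ and $\hat u-\bar u$, and extend $B_0$ so that $g\in B_0P$. Then $g+Bh=Bh'$ for all consistent $B$, where $h'=h+B_0^{-1}g$.

Let $V=Q^\perp$, with projector $\Pi_V$, and let $E$ be the compression of $D$ to $V$. Any two vectors of $V$ lie in the row space of some consistent $B$. The method would issue the present query on that instance. Hence $E$ is positive definite with condition number at most $\kappa$. Rescaling $D$ only rescales the answer, so we may assume $I\preceq E\preceq\kappa I$.

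Write $[z,z']=\langle z,Ez'\rangle$ on $V$, and set
$$z_0=E^{-1}\Pi_Vh',\qquad d=E^{-1}\Pi_V(\hat u-\bar u).$$
By (6.2), $[d,P]=0$ and $[d,\hat s]=-\gamma$.

*Choosing new directions.* Pick a nonzero $\xi_1\in U_1$ orthogonal to $P,Q,\hat u,z_0,d$. Pick a nonzero $\xi_2\in U_2$ orthogonal to $Q,EP,\bar u,\hat s,E\hat s,Ez_0,Ed$. In the inner product $[\cdot,\cdot]$, the vectors $f_1=E^{-1}\xi_1$ and $f_2=\xi_2$ are orthogonal to each other and to $P,\hat s,z_0,d$. Scale $\xi_1,\xi_2$ so that
$$[f_1,f_1]=[f_2,f_2]=\omega:=\frac{\gamma}{2\sqrt\kappa}.$$
Define
$$q=d+f_1+f_2,\qquad\theta=\frac{[z_0,q]}{[q,q]},\qquad z=z_0-\theta q,\qquad\zeta=h'-Dz,$$
$$\hat u^+=\hat u+2\xi_1,\qquad\hat s^+=\hat s+(\gamma/\omega)\xi_2.$$

*Answering.* We have $\Pi_V\zeta=\theta Eq$. Moreover $[q,P]=0$, $[q,z]=0$ and $[q,\hat s^+]=-\gamma+\gamma=0$. Thus $\zeta$ is orthogonal to $P$, $z$ and $\hat s^+$. Also
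$$\langle z,\hat u^+-\bar u\rangle=[z,d+2f_1]=[z_0,d]-\theta([d,d]+2\omega)=[z_0,q]-\theta[q,q]=0.$$
We may therefore add $z$ to $P$, add $\zeta$ to $Q$, and pass to $\hat u^+,\hat s^+$. This preserves $P\perp Q$ and (6.2).

Extend $B_0$ isometrically and answer $y=B_0z$ and $B^\top y=z$. This answer is exact, because every consistent $B$ satisfies $BDB^\top y=B(h'-\zeta)=Bh'$.

Since $\|\xi_1\|^2\le\kappa\omega$ and $\|\xi_2\|^2\le\omega$, each of $\|\hat u\|^2$ and $\|\hat s\|^2$ increases by at most $2\gamma\sqrt\kappa$.

*Conclusion.* Let $u$ be the $u$-part of the method's output. Process one further query $(I,0,u)$, after which $u\in P+Q$. Now $\|\hat u\|^2\le4\gamma^2+1\le2$ and $\|\hat s\|^2\le2$.

Choose a consistent $B$ whose kernel contains $\hat u-\bar u$. Then $B\hat u=b$, so the optimal value is at most $\sqrt2\,\epsilon$. On the other hand, $u-B^\top Bu\in Q$, and hence
$$\langle\hat s,u\rangle=\gamma+\langle\hat s,B^\top(Bu-b)\rangle\ge\gamma-\sqrt2\,\epsilon.$$
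The output therefore has objective value at least $\|u_2\|\ge(5/\sqrt2-1)\epsilon>(\sqrt2+1)\epsilon$. It is not a primal $\epsilon$-solution, which is a contradiction. ∎

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1 with $\kappa\ge4$, the least worst-case number of queries of such a method lies between*
$$\frac1{10\,\epsilon\sqrt\kappa}-1\qquad\text{and}\qquad\mathcal O\Big(\frac1{\epsilon\sqrt\kappa}+\ln\frac1\epsilon\Big).$$
*For $\kappa=1/\epsilon$, it is $\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$.*

*Proof.* Run Algorithm 1 from $0$ with $L=1$, $M=0$ and tolerance $\epsilon'=\epsilon/176$. Each trial step takes $\mathcal O(1)$ queries. Write $F=(F_1,F_2)$ at the output. Complementarity and $\langle s,x^*\rangle\ge0$ give
$$\langle c,x-x^*\rangle\le\langle F_1,x-x^*\rangle+\langle F_2,\lambda\rangle\le\epsilon'(\|w-w^*\|+\|\lambda^*\|)\le22\cdot8\,\epsilon'=\epsilon.$$
Now apply Theorems 5.4 and 6.1. ∎

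These bounds assume black-box access to $\mathcal A$, so they do not exclude preconditioners built from its entries. They are also consistent with Corollary 5.5, whose constants are not uniform over problems.

### 6.2. The cost of nonlinearity

The exponent $2/5$ is known to be optimal for monotone maps [26]. For completeness, we give a short deterministic proof by the usual chain construction. It concerns general monotone $\Phi$, and makes no claim about the special maps arising from (1.2).

**Proposition 6.3.** *Let $M,R,\epsilon>0$. Suppose that a deterministic method evaluates $\Phi$ and $D\Phi$ at no more than $N$ points, and finds an $\epsilon$-KKT pair whenever $\Phi$ is monotone, $D\Phi$ is bounded and $M$-Lipschitz, and a solution lies within $R$ of $0$. If $m\ge2N+2$, then $N+1\ge(MR^2/(4\epsilon))^{2/5}$.*

*Proof.* Let $k=N+1$ and $\psi(t)=\sqrt{1+t^2}-1$. For orthonormal $d_1,\dots,d_k\in\mathbb R^m$, put
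$$\Psi(\lambda)=\lambda-2kd_1-\sum_{j<k}\psi(\langle d_j,\lambda\rangle)\,d_{j+1}.$$
Since $|\psi'|,|\psi''|\le1$, this map is monotone, and its Jacobian is bounded and $1$-Lipschitz. Its zero lies in the span of the $d_j$ with coefficients in $[0,2k]$, so it has norm at most $2k^{3/2}$.

Count the output as the $k$-th query, and choose $d_j$ orthogonal to the first $j$ query points. Since $\psi(0)=\psi'(0)=0$, the $j$-th answer involves only $d_1,\dots,d_j$, so these choices are consistent.

At the output, $\langle d_k,\lambda\rangle=0$. Using $t-\psi(t)\le1$, we get $\sum_j\langle d_j,\Psi(\lambda)\rangle\le-k$, and hence $\|\Psi(\lambda)\|\ge\sqrt k$. Now take $\Phi(x,\lambda)=(0,\ M\ell^2\Psi(\lambda/\ell))$ with $\ell=R/(2k^{3/2})$. This gives $\epsilon\ge MR^2/(4k^{5/2})$. ∎

## 7. Conclusion

For smooth monotone problems over a symmetric cone, the cone, the nonlinearity and a cap on the condition numbers contribute additively to the number of Newton systems. The last two contributions are optimal for deterministic black-box methods in high dimension. For linear SCP with $\|\mathcal A\|R=\mathcal O(1)$, condition numbers of order $1/\epsilon$ suffice for $\mathcal O(\sqrt\nu\ln(1/\epsilon)+\epsilon^{-1/2})$ steps. Within the same black-box model, a uniform polylogarithmic step count requires condition numbers of order $\epsilon^{-2}$, up to logarithmic factors. Our constants were chosen to simplify the proofs and are large, and we make no claim about practical performance.

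## Appendix A. Proof of Corollary 5.5

The number of systems follows from Theorem 5.4(i). For the condition numbers, define the nonincreasing function
$$\Theta(t):=\sup\Big\{\frac{\operatorname{dist}(w,Z)}{\max\{t,\|F(w,s)\|\}}:\ (w,s)\text{ complementary},\ \|w-w^*\|\le3R\Big\}.$$

*A lower bound on $\alpha$.* In every stage there is a complementary pair $(p,s_p)$ with
$$\|p-w^*\|\le3R,\qquad\|F(p,s_p)\|\le28r,\qquad\alpha\|a-p\|\le8r.$$
In the first stage, take $(\bar w,\bar s)$. In later stages, take the proximal point of the last call of the preceding stage, and use (5.3) and Steps 3–4 at level $2r$.

Whenever $\alpha$ is halved, (5.6) thus gives $10r<8r+28\alpha r\,\Theta(r)$. It follows that $1/\alpha\le\max\{1/L,\ 28\Theta(\epsilon/36)\}$ throughout. By Proposition 3.1, it remains to show that $\Theta(t)=\mathcal O(t^{-1/2})$, and that $\Theta$ is bounded when the KKT point is unique.

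*The error bound.* The argument follows Sturm [25] and Lourenço [13]. Let $(w^\circ,s^\circ)$ be the strictly complementary KKT pair. The faces $\mathcal F=\mathbb K\cap(s^\circ)^\perp$ and $\mathcal F'=\mathbb K\cap(x^\circ)^\perp$ are orthogonal, and contain $x^\circ$ and $s^\circ$ in their respective relative interiors.

Let $(w,s)$ be a pair in the definition of $\Theta$, and put $\varrho=\|F(w,s)\|$. Pairs with $\varrho>1$ contribute at most $3R$, so assume $\varrho\le1$. The remaining pairs form a bounded set.

If an affine subspace meets the relative interior of a closed convex set, then on bounded sets the distance to their intersection is at most a constant times the sum of the two distances [2]. Apply this to $\{F=0\}$ and $\mathcal F\times\mathbb R^m\times\mathcal F'$, whose intersection consists of KKT pairs. We obtain
$$\operatorname{dist}(w,Z)\le C_1\big(\varrho+\operatorname{dist}(x,\mathcal F)+\operatorname{dist}(s,\mathcal F')\big).$$

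Let $c_0$ be the support idempotent of $s^\circ$. Multiplication by $c_0$ has eigenvalues in $\{0,\frac12,1\}$. Write $x=y^2$, and let $y_0$ be the projection of $y$ onto the kernel of this multiplication. Then $y_0^2\in\mathcal F$ and
$$\|y-y_0\|^2\le2\langle y,c_0\circ y\rangle=2\langle x,c_0\rangle\le C_2\langle x,s^\circ\rangle.$$
Since $x-y_0^2=(y-y_0)\circ(y+y_0)$, we get $\operatorname{dist}(x,\mathcal F)\le C_3\langle x,s^\circ\rangle^{1/2}$. The same argument applies to $s$ and $\mathcal F'$.

Finally, (2.3) gives $\langle x,s^\circ\rangle+\langle x^\circ,s\rangle\le\varrho\|w-w^\circ\|$. Hence
$$\operatorname{dist}(w,Z)\le C_4\Big(\varrho+\sqrt{\varrho\,\|w-w^\circ\|}\Big).$$
The right-hand side is $\mathcal O(\sqrt\varrho)$, so $\Theta(t)=\mathcal O(t^{-1/2})$. If $Z=\{w^\circ\}$, the same inequality gives $\|w-w^\circ\|=\mathcal O(\varrho)$, so $\Theta$ is bounded. ∎

## References

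1. Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.
2. H. H. Bauschke, J. M. Borwein and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Program. 86 (1999), 135–160.
3. H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. 29 (1978), 329–345.
4. C. B. Chua and Z. Li, *A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones*, SIAM J. Optim. 23 (2013), 745–769.
5. S. Cipolla and J. Gondzio, *Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques*, arXiv:2205.01775.
6. Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376.
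7. Q. Deng et al., *An enhanced ADMM-based interior point method for linear and conic optimization*, arXiv:2209.01793.
8. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.
9. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
10. J. Gondzio, *Matrix-free interior point method*, Comput. Optim. Appl. 51 (2012), 457–480.
11. F. Hamad and O. Hinder, *An adaptive interior-point method with backtracking line search for convex constrained optimization*, arXiv:2607.12318.
12. E. Laude, *All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization*, arXiv:2602.15710.
13. B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Program. 186 (2021), 1–48.
14. R. D. C. Monteiro, M. R. Sicre and B. F. Svaiter, *A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities*, SIAM J. Optim. 25 (2015), 1965–1996.
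15. R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. 22 (2012), 914–935.
16. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), 153–175.
17. Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.
18. Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
19. Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021), 1–35.
20. C. C. Paige and M. A. Saunders, *LSQR: an algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software 8 (1982), 43–71.
21. S. Pougkakiotis and J. Gondzio, *An interior point-proximal method of multipliers for convex quadratic programming*, arXiv:1904.10369.
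22. R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), 75–88.
23. R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. 1 (1976), 97–116.
24. M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. 7 (1999), 323–345.
25. J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. 10 (2000), 1228–1248.
26. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462.
27. R.-J. Zhang, R. Diao, X.-W. Liu and Y.-H. Dai, *A Newton augmented Lagrangian method for symmetric cone programming with complexity analysis*, arXiv:2506.04802.
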